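# On the Share of the Value of Learning Carried by the First N Trials of a Bernoulli Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Bayesian multi-armed bandit with Bernoulli rewards, in which the decision maker stops learning about an arm after playing it $N$ times. We ask what share of the value of learning survives this restriction.

For Beta$(a,b)$ priors the share is at least $N/(N+a+b)$, for every number of arms and every discount sequence, and this constant is best possible. The guarantee even holds against a competitor who is told the parameter of an arm after $N$ plays. For uniform priors the worst possible loss per epoch is exactly $1/(N+2)$, and for a fixed number $M$ of arms it is asymptotic to $(M-1)/(2(M+1)N)$. A loss of order $1/N$, uniformly in the number of arms, also holds for smooth non-conjugate priors. The proofs use an on-line simulation that turns $N$ true outcomes into an infinite sequence with exactly the right distribution.

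**Keywords:** Bandit problem, value of information, state space truncation, Pólya urn.

## 1 Introduction

In a Bayesian bandit problem a decision maker repeatedly selects one of $M$ projects whose success probabilities are unknown [2, 9]. Each outcome is both a reward and a piece of information. The amount by which the optimal reward exceeds that of a decision maker who ignores all outcomes is the value of learning.

Bhulai and Koole [4] enclosed the optimal reward between two extremes. In the first, the posterior of a project is frozen after $N$ selections. In the second, its parameter is revealed at that moment. For geometric discounting they bounded the loss per epoch caused by freezing by about $1.89\,(M/(N+3))^{1/3}$, uniformly in the discount factor. This bound says nothing when there are more projects than trials. Some growth in $M$ seems unavoidable, since each frozen estimate has an error of order $N^{-1/2}$ and the largest of $M$ errors increases with $M$.

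Both extremes are used in the computation of indices. Wang [18] and Edwards [8] study the truncation error for a single project under geometric discounting, and Gutin and Farias [12] base an index on revealing the parameter. Berry and Kertz [3] compare the optimal reward with the reward under perfect information from the start, and Min, Maglaras and Moallemi [15] refine the perfect information bound. Gittins and Wang [10] and Yu [20] prove that learning is worth less when the prior is more informative. The closest recent work known to us is that of Guha [11], on exploration followed by one final selection. For general priors he truncates the policy of each project while preserving its selection probability. A loss of $\varepsilon$ then takes a depth of order $\varepsilon^{-2}\log(M/\varepsilon)$ when the reward is of order one.

In this paper we ask whether $N$ trials per project secure a fixed *share* of the value of learning, however many projects there are and however the future is discounted. They do, and the best share is the credibility factor $N/(N+a+b)$ of insurance mathematics [6]. Hence a depth of order $1/\varepsilon$ suffices for all $M$. The proof does not use the index theorem, so it also covers finite horizons and pure selection problems.

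The idea is to let an unrestricted policy run on artificial outcomes. Randomized outcomes and resampled histories have been used to design bandit algorithms [1, 16]. The urn description of the Beta posterior is classical [5], and the credibility factor is known to be an eigenvalue of the Beta-binomial Gibbs sampler [7]. Our observation is that one step of this sampler can be carried out on-line, before the data on which it conditions have been collected.

## 2 Problem formulation

Project $i\in\{1,\dots,M\}$ has an unknown parameter $\theta_i$. The parameters are independent and, except in Theorem 4.2, $\theta_i$ has a Beta$(a_i,b_i)$ distribution with $a_i,b_i>0$. Given the parameters, the outcomes $X_{i,1},X_{i,2},\dots$ of the successive selections of the projects are independent, with $X_{i,k}$ Bernoulli$(\theta_i)$.

A discount sequence $\alpha$ consists of numbers $\alpha_t\ge 0$ with $\sum_{t\geq 1}\alpha_t=1$. Examples are geometric discounting, $\alpha_t=(1-\lambda)\lambda^{t-1}$, and a finite horizon, $\alpha_t=1/T$ for $t\le T$. A policy $\pi$ selects a project $A_t$ at epoch $t$, possibly using independent randomization, and earns

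$$R^\pi=\mathbb E^\pi\sum_{t=1}^\infty\alpha_t\,\theta_{A_t}.$$

Fix integers $N_i\ge0$. We distinguish three kinds of policies.

- A *frozen* policy observes only the first $N_i$ outcomes of project $i$, as they occur.
- An *ordinary* policy observes every outcome as it occurs.
- An *informed* policy is in addition told $\theta_i$ once project $i$ has been selected $N_i$ times.

The optimal rewards in these classes are denoted by $\underline R\le R\le\overline R$. A frozen policy may go on selecting a project after its $N_i$-th trial. Thus $\underline R$ is the value of a Markov decision process with finitely many states. The model of [4] with level $N$ and state $(x_1,y_1,\dots,x_M,y_M)$ is the geometric case with $a_i=x_i+1$, $b_i=y_i+1$ and $N_i=N-x_i-y_i$. Our rewards are those of [4] multiplied by $1-\lambda$.

We write

$$c_i=a_i+b_i,\qquad \mu_i=\frac{a_i}{c_i},\qquad z_i=\frac{N_i}{c_i+N_i},\qquad S_i=\sum_{k=1}^{N_i}X_{i,k}.$$

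The frozen posterior mean is $m_i=(a_i+S_i)/(c_i+N_i)$. We drop the subscript $i$ when discussing a single project. The projects are called *identical* if they share the same $a$, $b$ and $N$. In that case we also write $\underline R_N$, $\overline R_N$ and $z_N$, and the value of learning is $R-\mu$.

## 3 The value of limited information

We want a frozen policy to imitate an informed one. The obvious attempt is to pass on the first $N$ outcomes truthfully and then to draw a fictitious parameter from the posterior. The imitated policy then sees both the frozen mean and the fictitious parameter. It may favour exactly those projects for which the difference, which is pure noise, is large. We avoid this by distorting the outcomes from the first trial onwards.

Consider one project, with outcome sequence $X$. A *filter* is a binary sequence $Y=(Y_1,Y_2,\dots)$ such that

- (F1) $Y$ has the same distribution as $X$;
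- (F2) each $Y_k$ is a function of $X_1,\dots,X_{\min(k,N)}$ and of an auxiliary random element, common to all $k$, which is independent of $(\theta,X)$.

Put $\theta'=\limsup_k (Y_1+\dots+Y_k)/k$. By (F1) and the law of large numbers, $(\theta',Y)$ has the distribution of $(\theta,X)$. We say that the filter has *defect* $d$ if

$$\mathbb E[\theta\mid Y]=\theta'-d(\theta').$$

The first lemma shows that the defect is exactly the price of imitation. It holds for arbitrary independent priors.

**Lemma 3.1.** *Suppose that each project $i$ has a filter with defect $d_i$. For every informed policy $\pi$ there is a frozen policy $\underline\pi$ whose action sequence has the same distribution, and for which*

$$\mathbb E^{\underline\pi}\big[\theta_i\,\mathbb 1_{\{A_t=i\}}\big]=\mathbb E^{\pi}\big[(\theta_i-d_i(\theta_i))\,\mathbb 1_{\{A_t=i\}}\big]\quad\text{for all } i,t.$$

*In particular, $\overline R-\underline R\le\mathbb E\max_i d_i(\theta_i)$.*

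*Proof.* Give the filters independent auxiliary elements. The policy $\underline\pi$ runs $\pi$ and takes the actions it prescribes. After the $k$-th selection of project $i$ it reports $Y_{i,k}$ to $\pi$, and once the project has been selected $N_i$ times it also reports $\theta_i'$. By (F2) these values can be computed when they are needed, so $\underline\pi$ is a frozen policy.

By (F1), the reported parameters and the actions have the same joint distribution as the true parameters and the actions under $\pi$. The actions are functions of $Y_1,\dots,Y_M$, the sequences of the $M$ filters, and of the randomization of $\pi$. By independence, the conditional mean of $\theta_i$ given all of these is $\theta_i'-d_i(\theta_i')$. This proves the identity. Summing it gives $R^\pi-R^{\underline\pi}=\sum_t\alpha_t\,\mathbb E^\pi d_{A_t}(\theta_{A_t})\le \mathbb E\max_i d_i(\theta_i)$. □

The difficult requirement is (F2), which forbids the use of future outcomes. Exchangeability provides it for free if every artificial outcome is either a constant or a copy of a true outcome.

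A *pattern* is a random sequence $\Lambda$, finite or infinite, with entries in $\{+,-,1,\dots,N\}$, which is independent of $(\theta,X)$. Let $\Lambda[X]$ be the binary sequence obtained by replacing $+$ by $1$, $-$ by $0$, and each number $j$ by $X_j$.

**Lemma 3.2.** *For every pattern $\Lambda$ there is a pattern $\tilde\Lambda$ such that $\tilde\Lambda[X]$ satisfies (F2) and $(\theta,\tilde\Lambda[X])$ has the same distribution as $(\theta,\Lambda[X])$.*

*Proof.* Rename the numbers in $\Lambda$ as $1,2,\dots$ in order of first appearance. At most $k$ numbers occur in the first $k$ entries, so the $k$-th entry of $\tilde\Lambda$ is a sign or a number not exceeding $\min(k,N)$. Given $\Lambda$, the renaming extends to a fixed permutation of $\{1,\dots,N\}$. Permuting $X_1,\dots,X_N$ does not change the distribution of $(\theta,X_1,\dots,X_N)$. □

Both (F1) and the defect depend only on the joint distribution of $(\theta,Y)$. We may therefore design a pattern as if all $N$ outcomes were known at the start. For bounded measurable $g$ define

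$$P_Ng(u)=\sum_{j=0}^N p_{N,j}(u)\,\mathbb E[g(\theta)\mid S=j],\qquad p_{N,j}(u)=\binom Nj u^j(1-u)^{N-j}.$$

This is the transition operator of the Gibbs sampler in [7].

**Lemma 3.3.** *A project with a Beta$(a,b)$ prior has a filter such that $\mathbb E[g(\theta)\mid Y]=P_Ng(\theta')$ for all bounded measurable $g$. Its defect is $d(u)=(1-z)(u-\mu)$.*

*Proof.* Take an urn in which $+$ has weight $a$, $-$ has weight $b$, and each of $1,\dots,N$ has weight one. Repeatedly draw a symbol with probability proportional to its weight, and add one to that weight. Let $\Lambda$ be the sequence of draws and let $Y=\Lambda[X]$.

Given $X_1,\dots,X_N$ and the first $k$ draws, $Y_{k+1}=1$ with probability

$$\frac{a+S+Y_1+\dots+Y_k}{c+N+k}.$$

This is the predictive probability of a success after the outcomes $X_1,\dots,X_N,Y_1,\dots,Y_k$. Hence

$$(X_1,\dots,X_N,Y_1,Y_2,\dots)\ \text{ has the same distribution as }\ X. \tag{1}$$

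It follows that $Y$ satisfies (F1), and that given $Y$ the sum $S$ is binomial with parameters $N$ and $\theta'$. Since $\Lambda$ is independent of $(\theta,X)$, we have $\mathbb E[g(\theta)\mid X_1,\dots,X_N,\Lambda]=\mathbb E[g(\theta)\mid S]$. Conditioning this on $Y$ gives $P_Ng(\theta')$. In particular,

$$\mathbb E[\theta\mid Y]=\frac{a+N\theta'}{c+N}=\mu+z(\theta'-\mu).$$

Lemma 3.2 now yields (F2). □

**Corollary 3.4.** *Let $0\le\zeta_i\le z_i$ for all $i$. For every informed policy $\pi$ there is a frozen policy $\underline\pi$ whose action sequence has the same distribution, and for which*

$$\mathbb E^{\underline\pi}\big[(\theta_i-\mu_i)\mathbb 1_{\{A_t=i\}}\big]=\zeta_i\;\mathbb E^{\pi}\big[(\theta_i-\mu_i)\mathbb 1_{\{A_t=i\}}\big]\quad\text{for all } i,t.$$

*Proof.* If $\zeta_i=z_i$, use the filter of Lemma 3.3. Otherwise use it with probability $\zeta_i/z_i$, and with the remaining probability report an independent copy of $X_i$. The output has the same distribution in both cases, so it is independent of this choice. The defect is therefore $(1-\zeta_i)(u-\mu_i)$, and Lemma 3.1 applies. □

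Because the distribution of the actions is preserved, $\underline\pi$ also has the same expected switching costs as $\pi$ and obeys the same constraints on the action sequence. We now come to the main theorem.

**Theorem 3.5.** *Let $z_*=\min_i z_i$ and $\mu_*=\min_i\mu_i$. For every $M$ and every discount sequence,*

$$\underline R-\mu_*\ \ge\ z_*\,(\overline R-\mu_*), \tag{2}$$

$$\overline R-\underline R\ \le\ \mathbb E\max_i\,(1-z_i)(\theta_i-\mu_i)\ \le\ \max_i\frac{b_i}{c_i+N_i}. \tag{3}$$

*For identical projects and all $a$, $b$ and $N$ these bounds are sharp:*

$$\inf_{M,\alpha}\ \frac{\underline R_N-\mu}{R-\mu}=\frac{N}{N+a+b},\qquad \sup_{M,\alpha}\ (R-\underline R_N)=\frac{b}{N+a+b}, \tag{4}$$

*where the infimum is over the cases with $R>\mu$. The equalities remain true if $R$ is replaced by $\overline R_N$, and if $\alpha$ is restricted to geometric sequences or to finite horizons.*

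*Proof.* Corollary 3.4 with $\zeta_i=z_*$ gives

$$R^{\underline\pi}=z_*R^\pi+(1-z_*)\sum_t\alpha_t\,\mathbb E^\pi\mu_{A_t}\ \ge\ z_*R^\pi+(1-z_*)\mu_*,$$

which proves (2). Lemmas 3.1 and 3.3 give (3), since $(1-z_i)(1-\mu_i)=b_i/(c_i+N_i)$.

For sharpness, fix $M$ and let $\lambda\to1$ or $T\to\infty$. Consider the policy that tries each project $n$ times and then keeps the one with the most successes. The weight of its first $Mn$ epochs tends to zero. Since $n$ is arbitrary, the law of large numbers gives $R\to\mathbb E\max_i\theta_i$.

On the other hand, every frozen policy has $\mathbb E\,\theta_{A_t}=\mathbb E\,m_{A_t}$, so

$$\underline R_N\le\mathbb E\max_i m_i\le\frac{a+N}{c+N}=\mu+z_N(1-\mu). \tag{5}$$

Since $\mathbb E\max_i\theta_i\to1$ as $M\to\infty$, this gives (4). The statement for $\overline R_N$ follows from $R\le\overline R_N$ together with (2) and (3). □

In the model of [4], inequality (3) bounds the gap between the two extremes by $(1+\max_i y_i)/(N+2)$. It also gives a bound that is free of the state. Marchal and Arbel [14] proved that a Beta variable satisfies $\mathbb E e^{r(\theta-\mu)}\le e^{r^2/(8(c+1))}$ for all real $r$. Here $1-z_i=c_i/(N+2)$ and $c_i\le N+2$, so each variable under the maximum in (3) is sub-Gaussian with variance proxy $1/(4(N+3))$. The gap is therefore at most $\sqrt{\log M/(2(N+3))}$ in every state.

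For identical projects and $N\ge 1$, inequality (2) says that the frozen problem alone yields an enclosure of the optimal reward:

$$\underline R_N\ \le\ R\ \le\ \overline R_N\ \le\ \hat R_N:=\mu+\frac{\underline R_N-\mu}{z_N}.$$

The next theorem shows that these enclosures are nested. Equivalently, the value of learning per unit of credibility never increases.

**Theorem 3.6.** *For identical projects and every discount sequence, $\hat R_N$ is non-increasing in $N$ and converges to $R$.*

*Proof.* Convergence follows from (3) and $z_N\to1$. Let $1\le N<K$, and let $\Lambda$ be the sequence of urn draws in the proof of Lemma 3.3. Form the list $(1,\dots,N,\Lambda_1,\dots,\Lambda_{K-N})$ and shuffle it by an independent uniform permutation $\sigma$. Let $Y\in\{0,1\}^K$ be the sequence of values of this pattern, and let $\bar Y$ be its average.

By (1), the values of the unshuffled list are distributed as the exchangeable vector $(X_1,\dots,X_K)$. Hence $Y$ has that distribution too, and it is independent of $\sigma$. Now $S$ is the sum of $Y$ over the positions to which the first $N$ entries were moved. These form a uniform $N$-subset independent of $Y$, so $\mathbb E[S\mid Y]=N\bar Y$. It follows that

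$$\mathbb E[\theta-\mu\mid Y]=z_N(\bar Y-\mu).$$

For true outcomes with average $\bar X$ we have instead $\mathbb E[\theta-\mu\mid X_1,\dots,X_K]=z_K(\bar X-\mu)$.

Rename the pattern as in Lemma 3.2, independently for each project, and report its values to a policy frozen at $K$. As in Lemma 3.1, this defines a policy frozen at $N$ whose reward in excess of $\mu$ is $z_N/z_K$ times that of the original. Hence $\hat R_N\ge\hat R_K$. □

We next determine how the worst case depends on $M$ for uniform priors, which form the uninformed initial state of [4]. Define

$$L(M,N)=\sup_\alpha\,(\overline R_N-\underline R_N),\qquad \kappa_M=\frac{M-1}{M+1}.$$

The urn filter determines $L$ within a factor of two. For large $N$ a second filter, which adds less noise, removes this factor.

**Theorem 3.7.** *For uniform priors and all $M,N\ge1$,*

$$\tfrac12\kappa_M\ \le\ (N+2)\,L(M,N)\ \le\ \kappa_M .$$

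*For fixed $N$ we have $(N+2)L(M,N)\to1$ as $M\to\infty$. Moreover, with an absolute implied constant,*

$$(N+2)\,L(M,N)=\tfrac12\kappa_M+O(MN^{-1/3}).$$

*The same statements hold for the supremum of $R-\underline R_N$ over geometric discount sequences.*

*Proof.* We prove the upper bounds for $L$ and the lower bounds for the smaller supremum in the last sentence. Since $1-z_N=2/(N+2)$ and $\mathbb E\max_i\theta_i-\frac12=\frac12\kappa_M$, the upper bound $\kappa_M$ is (3). The limit in $M$ follows from the proof of (4).

By (5), letting $\lambda\to1$ gives the lower bound $\mathbb E\max_i\theta_i-\mathbb E\max_i m_i$. Each $S_i$ is uniform on $\{0,\dots,N\}$. The trapezoidal rule overestimates the integral of the convex function $u^M$, so

$$\mathbb E\max_iS_i=N-\sum_{j=1}^N\Big(\frac j{N+1}\Big)^M\le N+\frac12-\frac{N+1}{M+1}.$$

As $m_i=(S_i+1)/(N+2)$, the lower bound is at least $\big(\frac12-\frac1{M+1}\big)/(N+2)=\frac12\kappa_M/(N+2)$.

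It remains to prove the asymptotic upper bound. Let $\xi$ be uniform on $[0,1]$. Given $\xi$, draw the entries of a pattern independently, with weight one on each of $1,\dots,N$, weight $\xi$ on $+$, and weight $1-\xi$ on $-$. Given $(\theta,X,\xi)$, the values $Y_k$ of this pattern are independent Bernoulli variables with parameter

$$\theta'=\frac{S+\xi}{N+1}.$$

(This randomization is the one underlying the Kantorovich polynomials.) The variable $\theta'$ is uniform, so (F1) holds. Almost surely $Y$ determines $S$, and therefore

$$\mathbb E[\theta\mid Y]=\frac{S+1}{N+2}=\frac12+\frac{N+1}{N+2}\Big(\theta'-\frac12\Big)-\frac{\psi(\theta')}{N+2},$$

where $\psi(u)$ is the fractional part of $(N+1)u$ minus $\frac12$. By Lemma 3.2 we may assume (F2).

To smooth the oscillating term, treat $(\theta',Y)$ as a new project and apply Lemma 3.3 to it, with a fresh pattern and with $K\ge1$ in place of $N$. The $k$-th output depends on $Y$ only through $Y_1,\dots,Y_k$, so the composition is a filter for the original project. By the tower property its defect is

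$$d(u)=\Big(1-\frac{N+1}{N+2}\cdot\frac K{K+2}\Big)\Big(u-\frac12\Big)+\frac{P_K\psi(u)}{N+2}.$$

The first coefficient lies between $0$ and $\frac1{N+2}+\frac2{K+2}$. Bounding the maximum of the second terms by the sum of their absolute values, Lemma 3.1 gives

$$(N+2)\,L(M,N)\le\frac{\kappa_M}2+\frac{N+2}{K+2}+M\int_0^1|P_K\psi|. \tag{6}$$

The primitive $\Psi(u)=\int_0^u\psi$ vanishes at $0$ and $1$, and $|\Psi|\le1/(8(N+1))$. Furthermore $p_{K,j}'(u)=p_{K,j}(u)\,(j-Ku)/(u(1-u))$, so the Cauchy–Schwarz inequality gives $\sum_j|p_{K,j}'(u)|\le\sqrt{K/(u(1-u))}$. Since $\mathbb E[\psi(\theta)\mid X_1+\dots+X_K=j]=\int\psi\,p_{K,j}\big/\int p_{K,j}$, integration by parts yields

$$\int_0^1|P_K\psi|\le\sum_j\Big|\int_0^1\psi\,p_{K,j}\Big|=\sum_j\Big|\int_0^1\Psi\,p_{K,j}'\Big|\le\frac{\pi\sqrt K}{8(N+1)}.$$

Taking $K=\lceil N^{4/3}\rceil$ in (6) completes the proof. □

For fixed $M\geq 2$ and large $N$, the infinitely patient decision maker is thus, to first order, the one who loses most by freezing.

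## 4 Geometric discounting and other priors

A filter incurs its defect from the first epochs onwards, whereas the bound of [4] contains a factor $\lambda^N$. Under geometric discounting we can recover this factor by replacing the filter with a correlation inequality. Sellke and Slivkins [17] use such inequalities in Bayesian bandits for a different purpose.

We need two known results. The *index* of a state is the least charge $\gamma$ per selection at which the optimal stopping problem for that project has value zero. The index theorem [9] states that it is optimal always to select a project whose state has the largest index, with ties broken arbitrarily. Harris's inequality [13] states that two non-decreasing functions of independent Bernoulli variables have non-negative covariance.

**Theorem 4.1.** *For Beta priors and geometric discounting,*

$$\overline R-\underline R\ \le\ \lambda^{\min_iN_i}\,\max_i\frac{b_i}{c_i+N_i}.$$

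*Proof.* In the informed problem a project moves through states $(k,j)$, with $k<N$ selections and $j$ successes. It is then absorbed in the state $\theta$, whose index is $\theta$. With $q=(a+j)/(c+k)$, the stopping value at charge $\gamma$ satisfies

$$\varphi(k,j)=\max\big\{0,\ q-\gamma+\lambda\,[\,q\,\varphi(k+1,j+1)+(1-q)\,\varphi(k+1,j)\,]\big\},$$

where $\varphi(N,j)=\mathbb E[(\theta-\gamma)^+\mid S=j]/(1-\lambda)$. By backward induction $\varphi(k,j)$ is non-decreasing in $j$. Hence so is the index of $(k,j)$.

Rank the states by their index, breaking ties between projects by their labels, and let $\pi$ be the resulting optimal informed policy. As in Weber [19], we use running minima. Let $g_{i,k}$ be the lowest rank among the states of project $i$ after $0,1,\dots,k-1$ selections. If $j\ne i$ and $g_{j,l}>g_{i,k}$, then project $i$ cannot be selected in its state of rank $g_{i,k}$ before project $j$ has been selected $l$ times. The same holds with the roles exchanged. So the $k$-th selection of project $i$ occurs at epoch

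$$\tau_{i,k}=k+\#\{(j,l):\ j\ne i,\ g_{j,l}>g_{i,k}\},$$

where $\infty$ means never.

Let $W_i=(1-\lambda)\sum_{k>N_i}\lambda^{\tau_{i,k}-1}$ be the total weight of the selections of project $i$ after its parameter is revealed. Fix all parameters and the outcomes of the other projects. Then $W_i$ and $m_i$ are non-decreasing functions of the independent variables $X_{i,1},\dots,X_{i,N_i}$. Harris's inequality gives

$$\mathbb E[W_im_i]\ \ge\ \mathbb E\big[W_i\,(\mu_i+z_i(\theta_i-\mu_i))\big]. \tag{7}$$

Let a frozen policy follow $\pi$ on the true outcomes, but use a draw from the posterior in place of each revealed parameter. The joint distribution of the actions and the first $N_i$ outcomes of all projects is unchanged. The first $N_i$ selections of project $i$ have the same expected reward as under $\pi$, and the later ones earn $m_i$ instead of $\theta_i$. By (7),

$$\overline R-\underline R\le\sum_i\mathbb E[W_i(\theta_i-m_i)]\le\sum_i\mathbb E[W_i(1-z_i)(\theta_i-\mu_i)]\le\max_i\frac{b_i}{c_i+N_i}\ \mathbb E\sum_iW_i.$$

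None of the first $\min_iN_i$ epochs contributes to any $W_i$, so $\sum_iW_i\le\lambda^{\min_iN_i}$. □

We return to arbitrary discount sequences. The exact share in Theorem 3.5 relies on conjugacy, but the rate and its independence of $M$ do not. Under a smooth prior the urn produces a slightly wrong distribution, which can be repaired by occasionally reporting a wholly fictitious project.

**Theorem 4.2.** *Let $N_i=N$, and let the parameters be independent with density $wf$. Here $f$ is the Beta$(a,b)$ density, $c=a+b$, and $w$ is positive and twice continuously differentiable on $[0,1]$. Put $B=(\max|w'|+\frac12\max|w''|)/\min w$. Then*

$$\frac{\min w}{\max w}\cdot\frac b{c+N}\ \le\ \sup_{M,\alpha}\,(R-\underline R)\ \le\ \sup_{M,\alpha}\,(\overline R-\underline R)\ \le\ \frac{b+3B(c+1)}{c+N}.$$

*Proof.* Every posterior density is at least $\min w/\max w$ times the corresponding Beta posterior density. Hence $\mathbb E[1-\theta\mid S]$ is always at least the left-hand side. The sharpness argument in Theorem 3.5 then gives the lower bound.

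Let $P=P_N$ be the operator belonging to the Beta prior. Fix $u$ and write $Pg(u)=\mathbb Eg(V)$. Here $V$ is drawn from the Beta posterior after a binomial$(N,u)$ number of successes. Put $\eta=(c+1)/(c+N)$. We have $u-\mathbb EV=(cu-a)/(c+N)$, which is at most $b/(c+N)$ and has absolute value at most $\eta$. Adding the mean posterior variance, the variance of the posterior mean and the squared bias gives

$$\mathbb E(V-u)^2\le\frac1{4(c+N+1)}+\frac N{4(c+N)^2}+\frac{c^2}{(c+N)^2}\le\eta .$$

Taylor's theorem now yields

$$|Pw(u)-w(u)|\le B\eta\,w(u),\qquad \mathbb E[(u-V)\,w(V)]\le\Big(\frac b{c+N}+B\eta\Big)w(u). \tag{8}$$

Let $Q$ be the distribution of $X$ under the Beta prior, and apply the pattern of Lemma 3.3 under the prior $wf$. The change of prior multiplies the joint distribution of $(\theta,Y)$ by $w(\theta)$. By that lemma, $Y$ has density $Pw(\theta')$ with respect to $Q$, whereas (F1) requires density $w(\theta')$.

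Put $\rho=1/(1+B\eta)$ and $h=w-\rho Pw$. By (8), $0\le h\le2B\eta\,w$. Also $\int hf=1-\rho$, since $wf$ and $(Pw)f$ are probability densities. With probability $\rho$ use the pattern. Otherwise draw a parameter from the density $hf/(1-\rho)$, independently of the project, and report Bernoulli outcomes with that parameter.

The output has density $(\rho Pw+h)(\theta')=w(\theta')$ with respect to $Q$, so it is a filter. By Bayes' rule its defect satisfies

$$w(u)\,d(u)=\rho\,\mathbb E[(u-V)\,w(V)]+h(u)\,(u-\mathbb E\theta).$$

Thus $d\le b/(c+N)+3B\eta$ by (8), and Lemma 3.1 gives the upper bound. □

## 5 Numerical results

We evaluate the bounds for uniform priors. By Theorem 3.5, two trials per project secure half of the value of learning, 18 trials secure 90%, and 198 trials secure 99%. None of these numbers can be lowered without restricting $M$ or the discount sequence.

Suppose first that the loss $R-\underline R_N$ must be at most $0.01$ for every discount factor. The table shows the level $N$ required by the discount-free bound of [4], and the levels that are sufficient and necessary by Theorem 3.7.

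| $M$ | From [4], approximately | Sufficient | Necessary |
|---|---|---|---|
| 2 | $1.35\cdot10^7$ | 32 | 15 |
| 3 | $2.02\cdot10^7$ | 48 | 23 |
| 10 | $6.75\cdot10^7$ | 80 | 39 |
| 100 | $6.75\cdot10^8$ | 97 | 48 |
| all $M$ | none | 98 | 98 |

Next let $\lambda$ be given, and let the relative loss $(R-\underline R_N)/R$ be at most $10^{-3}$, which is the criterion used in [4]. Since $R\ge\frac12$, Theorem 4.1 bounds the relative loss by $2\lambda^N/(N+2)$.

| $\lambda$ | Bound of [4], $M=2$ | Bound of [4], $M=3$ | Theorem 4.1, all $M$ |
|---|---|---|---|
| 0.7 | 21 | 21 | 14 |
| 0.8 | 32 | 33 | 21 |
| 0.9 | 66 | 66 | 38 |

In both cases the level at which learning stops can be chosen without knowing the number of projects.
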